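# Graph Neural Networks Express Every Zero-One Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-one laws show that, under non-degeneracy assumptions, a fixed graph neural network (GNN) is asymptotically constant on large random graphs. They leave open which properties a fixed GNN *can* express. We answer this question asymptotically for ReLU networks with sum aggregation, global readout and a constant number of random bits per node. We construct a network in which every weight but one is an integer. For any graph property, some value of the remaining weight makes the network agree with the property, up to a prescribed error probability, simultaneously on every model in a broad class for which the property has a zero-one law. The class contains dense Erdős–Rényi graphs, stochastic block models with any number of blocks, and Lipschitz latent-position models of bounded dimension. For computable properties, integer weights suffice. We deduce an exact characterization: these GNNs can decide a property of the underlying model if and only if any statistical test can. The proof shows that constant-depth message passing interprets arithmetic in a random graph. In particular, the limiting output of a GNN is undecidable.

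## 1 Introduction

The parameters of a graph neural network do not depend on the size of its input, so one network defines a classifier on all graphs. Adam-Day, Iliant and Ceylan [1] studied this classifier on large Erdős–Rényi (ER) graphs. They proved that several architectures obey a zero-one law, as first-order logic does [11, 13], and they asked what a *single* GNN with random node features can express. They also gave a partial converse: a property with a zero-one law at edge probability $1/2$ can be approximated by a GNN at that edge probability. Their network outputs a constant on all large graphs, so it cannot follow a property whose limit depends on the distribution. They identified removing the restriction to one edge probability as the missing step towards a complete characterization.

In this paper, we prove an asymptotic converse which holds for all edge probabilities in $(0,1)$ at once, and far beyond the ER model. A network of constant depth and width can draw an almost unbiased sample of a growing number of nodes, reconstruct the induced subgraph exactly, and apply an arbitrary graph property to it. If the property has a zero-one law, then its value on the sample predicts its value on the input. One network serves all properties, since the property enters through a single weight.

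This determines the asymptotic expressive power of the architecture on the models we consider. Whatever can be decided about the source of a large random graph, by a higher-order GNN, a graph transformer or any other procedure, can be decided by plain message passing with random bits. For example, one GNN decides whether a stochastic block model has a prime number of communities. It needs no bound on that number, and it works even when all communities have the same expected degree.

The same construction shows that the analogy with first-order logic ends once non-degeneracy assumptions are dropped. The limit of a first-order sentence can be computed in polynomial space [16]. The limit of a GNN with integer weights is undecidable, even under the promise that it is zero or one, and the rate of convergence has no computable bound. All proofs are given in the appendix.

## 2 Preliminaries

**Random graphs.** A *kernel* is a symmetric measurable function $W\colon\Omega^2\to[0,1]$ on a probability space $(\Omega,\mu)$. To sample $G\sim\mathbb G(n,W)$, give each of $n$ nodes an independent *position* $x_v\sim\mu$, and join each pair $u,v$ independently with probability $W(x_u,x_v)$. The network does not see the positions. A constant kernel gives the ER distribution $\mathbb G(n,r)$, and a finite $\Omega$ gives a stochastic block model. We write $\mathcal N(v)$ for the neighborhood of $v$ and $G[S]$ for the subgraph induced by $S$. An event holds *with high probability* (whp) if its probability tends to $1$.

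**SumGNN⁺.** We use the sum-aggregation architecture with global readout from [1], with the ReLU non-linearity:
$$
\mathbf h_v^{(t)}=\mathrm{ReLU}\Big(\mathbf W_s^{(t)}\mathbf h_v^{(t-1)}+\mathbf W_n^{(t)}\sum_{u\in\mathcal N(v)}\mathbf h_u^{(t-1)}+\mathbf W_r^{(t)}\sum_{u\in V}\mathbf h_u^{(t-1)}+\mathbf b^{(t)}\Big).
$$
A *bit network* is such a model whose initial features are independent and uniform on $\{0,1\}^d$. It classifies a graph by average pooling, followed by comparing one coordinate with $1/2$. It is an *integer* network if all weights and biases are integers. Probabilities are taken over both the graph and the features.

**Finite arithmetic.** We write $[0,B]$ for the structure on $\{0,\dots,B\}$ with the relations $x\le y$, $x+y=z$ and $xy=z$.

## 3 Related work

The laws of [1] have been extended to averaging architectures on many random graph models [3] and to logics with averages and suprema [4]. Benedikt and Zhukovskii [8] prove concentration for terms with summation, for connectives which exclude cancellation. Ghosh and Schwarzentruber [12] show that ties between counts can cause parity oscillations on random trees. Our result is a lower bound on expressive power, and it depends on exact cancellation.

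Random features make GNNs universal on graphs of bounded size [2, 15] and let them run local algorithms [26]. Grohe [17] characterizes families of GNNs whose parameters depend on the size. Rosenbluth and Grohe [24] simulate general algorithms by recurrent GNNs, whose number of rounds grows with the input. Nerem et al. [22] study a fixed network across sizes under a size-independent Lipschitz bound, which unnormalized sums on dense graphs need not satisfy. To our knowledge, ours is the first universality theorem for a network of fixed depth and width on dense graphs of unbounded size.

Whether a GNN with readout accepts *some* graph is undecidable [7], and global aggregation is known to support polynomial counting constraints [25]. Undecidability proofs of this kind design the input graph, whereas we must work with a typical one. Arithmetic has been interpreted in random graphs using monadic second-order logic [20] and equicardinality quantifiers [18]. Those logics can quantify over sets or tuples of nodes, which message passing cannot do.

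We borrow several ideas:

- The use of a set of at most logarithmic size, on which other nodes realize every adjacency pattern, goes back to Kaufmann and Shelah [20].
- Storing an oracle in a real weight is due to Siegelmann and Sontag [27].
- Evaluating a property on a random induced subgraph is the canonical form of property testing [14].
- Comparing nodes through codegrees is the similarity distance of Lovász and Szegedy; see [21].
- Our multiplication step uses the return of a node's own message, which also underlies the Onsager correction in approximate message passing [6].
- The topological criterion in Section 5 adapts that of Dembo and Peres [9].

## 4 A converse to the zero-one laws

### 4.1 Problem statement

A *graph invariant* is a function $\xi$ from finite graphs to $\{0,1\}$ which is constant on isomorphism classes.

**Definition 4.1.** An invariant $\xi$ *satisfies a zero-one law* for $W$ if $\mathbb P(\xi(G)=1)$ tends to $0$ or to $1$ for $G\sim\mathbb G(n,W)$. A network $\mathcal M$ *$\delta$-expresses* $\xi$ on $W$ if
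$$
\liminf_{n\to\infty}\ \mathbb P(\mathcal M(G)=\xi(G))\ge1-\delta .
$$

For one kernel, a constant network expresses any invariant with a zero-one law. The problem is to find one network which works for all kernels in a class. We consider the following classes.

**Definition 4.2.** Let $\rho(x,y)=\sup_z|W(x,z)-W(y,z)|$. The kernel $W$ has *dimension at most $D$* if $\rho$ is measurable and there is $c>0$ such that $c\le W\le1-c$ and
$$
\mu\{y:\rho(x,y)\le t\}\ge c\,t^D\qquad\text{for all }x\in\Omega,\ t\in(0,1].
$$
We write $\mathcal W_D$ for the class of these kernels.

Every ER model and every stochastic block model with edge probabilities in $(0,1)$ lies in $\mathcal W_0$. Every Lipschitz kernel on $[0,1]^D$, with uniform measure and values in $(0,1)$, lies in $\mathcal W_D$. Our networks do not depend on $c$, the number of blocks or the Lipschitz constant.

### 4.2 One network expresses every zero-one law

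**Theorem 4.3.** For every $D$ and $\delta>0$ there is a bit network $\mathcal M_\theta$, whose parameters are fixed integers except for one weight $\theta$, with the following property. For every graph invariant $\xi$ there is $\theta\in[0,1]$ such that:

1. $\mathcal M_\theta$ $\delta$-expresses $\xi$ on every $W\in\mathcal W_D$ for which $\xi$ satisfies a zero-one law;
2. $\mathcal M_\theta$ $0$-expresses $\xi$ on every constant kernel $r\in(0,1)$ for which $\xi$ satisfies a zero-one law.

If $\xi$ is computable, then some integer bit network has the same two properties.

The theorem follows from the next lemma, which makes no assumption on $\xi$.

**Lemma 4.4.** The networks in Theorem 4.3 can be chosen so that the following holds for every $W\in\mathcal W_D$. There are random node sets $S_n$ and events $E_n$ with $\liminf\mathbb P(E_n)\ge1-\delta$, and with $\mathbb P(E_n)\to1$ for constant $W$, such that conditionally on $E_n$:

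1. $|S_n|\to\infty$ in probability;
2. the law of $G[S_n]$ is within total variation distance $o(1)$ of $\mathbb G(k,W)$, where $k$ is distributed as $|S_n|$;
3. whp the network outputs $\xi(G[S_n])$.

The main obstacle is that a node applies only piecewise linear functions to the few sums it receives. In particular, it cannot multiply two of its own values. We obtain multiplication from the random edges. A small set of nodes sends values to a large set of helpers with nearly identical positions. The helpers respond non-linearly, and each sender sums the responses of its neighbors. A suitable joint cumulant of these responses cancels the contributions of all other senders and leaves the product of the sender's own values.

Counting the pairs $(a,b)$ with $ab\le R$ then gives a number of order $\log n$. With this number, the network selects growing sets of size $o(\log n)$. Every pair of nodes in such a set has a helper adjacent to that pair alone, which is enough to evaluate first-order formulas. Finally, the network draws the sample using ratios of nearly Gaussian sums, whose distribution is almost independent of a node's position.

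### 4.3 Graph neural networks interpret arithmetic

An intermediate stage of the construction gives the following result.

**Theorem 4.5.** From a first-order sentence $\varphi$ of finite arithmetic one can compute an integer bit network and a number $\alpha>0$ with the following property. For every $r\in(0,1)$, whp the output on $\mathbb G(n,r)$ is the truth value of $\varphi$ in $[0,B]$. Here $B$ is a random integer such that $B/(\log n)^\alpha$ and its reciprocal are bounded in probability.

**Corollary 4.6.** Consider integer bit networks on $\mathbb G(n,1/2)$.

1. It is undecidable whether a given network satisfies a zero-one law.
2. Under the promise that it does, it is undecidable whether the limit is $0$ or $1$.
3. Under the same promise, no algorithm computes a size beyond which the acceptance probability is within $1/3$ of its limit.

## 5 The expressive power of graph neural networks with random node features

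We now ask which properties of the kernel a GNN can decide. List the finite graphs as $F_1,F_2,\dots$, where $F_i$ has at most $i$ nodes, and let $t(F,W)$ be the homomorphism density. The pseudometric
$$
\Delta(W,W')=\sum_i2^{-i}\,|t(F_i,W)-t(F_i,W')|
$$
induces the usual cut topology on kernels [21].

**Theorem 5.1.** Let $\mathcal C\subseteq\mathcal W_D$ and $f\colon\mathcal C\to\{0,1\}$. With $G\sim\mathbb G(n,W)$, the following are equivalent.

- **(a)** For every $\delta>0$, some bit network has $\liminf\mathbb P(\mathcal M(G)=f(W))\ge1-\delta$ for all $W\in\mathcal C$.
- **(b)** Some randomized classifier $\mathcal A$, of any kind, has $\liminf\mathbb P(\mathcal A(G)=f(W))>1/2$ for all $W\in\mathcal C$.
- **(c)** Some graph invariant satisfies a zero-one law with limit $f(W)$ for all $W\in\mathcal C$.
- **(d)** Both $f^{-1}(0)$ and $f^{-1}(1)$ are countable unions of relatively closed subsets of $\mathcal C$.

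Moreover, (a) holds with integer networks if and only if (c) holds with a computable invariant.

Every closed property satisfies (d). This includes thresholds on the triangle density or the maximum cut density, with no margin assumption. Among stochastic block models, those equivalent to a model with at most $q$ blocks form a closed set, by compactness of the parameter space. Hence every Boolean function of the minimal number of blocks satisfies (d).

In the other direction, no GNN decides whether the edge probability of an ER graph is rational. By the Baire category theorem, the irrationals are not a countable union of closed sets.

## 6 Limitations, discussion, and outlook

Our results concern expressiveness. The weights are chosen to produce exact cancellations, and we do not claim that training finds them. The sample grows far too slowly to be observed in experiments. The guarantee is asymptotic for each kernel, whereas the converse in [1] covers every size for one kernel.

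The sum-aggregation law of [1] assumes an eventually constant non-linearity and non-degenerate weights, so it is consistent with our results. We do not know whether Theorem 4.3 holds for such a non-linearity. On general graphs, ReLU is known to be stronger than its truncation [5].

The error $\delta$ arises only from electing a single node, and $D$ is used to find many nodes similar to it. It remains open whether either parameter can be removed.

## A Programs and their sources of randomness

Throughout Appendices A–D, fix $D\ge1$, $\delta\in(0,1)$, and a kernel $W\in\mathcal W_D$ with constant $c$. Taking $D\ge1$ loses nothing, since $\mathcal W_D$ grows with $D$. The constructions never depend on $W$. Constants in the analysis may depend on $W$ and on the construction.

### A.1 Programs

A *register* holds an integer at each node. A *program* is a finite sequence of instructions which starts from the input bits and the constant $1$. Each instruction forms a new register by an integer linear combination, ReLU, a sum over neighbors, or a sum over all nodes. A register is *global* if by construction it has the same value at all nodes. We identify sets of nodes with Boolean registers.

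**Lemma A.1.** A program with a global Boolean output can be converted effectively into an integer bit network. Programs can compute:

1. comparisons of registers and Boolean operations;
2. sums restricted to a computed set;
3. the product of a global register with any register.

*Proof.* Store $y$ as the pair $\mathrm{ReLU}(y),\mathrm{ReLU}(-y)$. Each instruction is then one layer, which also copies all earlier registers. The indicator of $y\ge1$ is $\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$, which gives (1).

By induction, each register satisfies $|y|\le Cn^C$ on all inputs, for a computable integer $C$. Repeated global sums compute $\Gamma=Cn^C$. For Boolean $b$ and $y\ge0$ we have $by=\mathrm{ReLU}(y-\Gamma(1-b))$. Splitting $y$ into positive and negative parts gives (2).

For (3), we may assume that the global register $g$ is non-negative. Repeat the program for $y$, replacing $1$ by $g$ and each input bit $b$ by $bg$. Every instruction is positively homogeneous, so the result is $gy$. ∎

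A *scalar* is a quotient of two global registers, stored as a pair. Scalars are closed under field operations. By clearing denominators, a node can compare any expressions built from registers by addition, absolute values and multiplication by scalars.

### A.2 Probabilistic conventions

The first $d-1$ bits of a node determine its *class*. The last determines its *sign* $s_v\in\{-1,1\}$. Our programs use a bounded number of classes, and we choose $d$ accordingly. We condition on the partition into classes, each of which whp has $\Theta(n)$ nodes.

Each step of a program *reads* the signs of certain classes and the edges between, or inside, certain classes. Its results depend only on these and on earlier results. No sign or edge is read by two different steps. A class is *fresh* if no step has used it.

The *history* consists of everything read so far, together with the positions of the nodes in used classes. Given the history, positions in fresh classes are independent with law $\mu$, and unread signs are independent and uniform. Given also the positions, unread edges are independent with probabilities $W(x_u,x_v)$.

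We write $X=O_P(Y)$ if $X/Y$ is bounded in probability, and $X\asymp Y$ if also $Y=O_P(X)$. Limits of random quantities are in probability. We often use the following consequence of Chebyshev's inequality: a sum of conditionally independent indicators, whose conditional mean tends to infinity, is $1+o_P(1)$ times that mean.

### A.3 Random integers and sets of prescribed size

Let $U$ and $T$ be computed sets lying in two different classes, with $|T|\to\infty$. Suppose that the signs of $T$ and the edges between $U$ and $T$ are unread. The register
$$
X_v=\sum_{u\in T\cap\mathcal N(v)}s_u\qquad(v\in U)
$$
is a *die* on $U$. Probabilities for a die are conditional on the history, the positions of $U\cup T$ and the signs of $T$. The values $X_v$ are then independent.

**Lemma A.2.** We have $\max_{v,j}\mathbb P(X_v=j)=O(|T|^{-1/2})$. If $b=O_P(\sqrt{|T|})$, then uniformly in $v\in U$ and integers $|j|\le b$,
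$$
\mathbb P(X_v=j)\asymp|T|^{-1/2},\qquad
\frac{\mathbb P(X_v=j)}{\mathbb P(X_v=0)}=1+O_P\Big(\frac{1+b}{\sqrt{|T|}}\Big).
$$

*Proof.* Up to an integer shift, $X_v$ is a sum of independent Bernoulli variables. Its mean is $m_v=\sum_{u\in T}s_uW(x_v,x_u)$ and its variance is $\sigma_v^2=\Theta(|T|)$. The local limit theorem for Bernoulli sums (see [23]) states that
$$
\big|\sigma_v\,\mathbb P(X_v=j)-\phi((j-m_v)/\sigma_v)\big|\le C/\sigma_v ,
$$
where $\phi$ is the standard normal density and $C$ is absolute. Since $\phi$ is bounded, positive and Lipschitz, it remains to show that $\max_v|m_v|=O_P(\sqrt{|T|})$.

As a function of the signs, $(m_v-m_{v'})/\sqrt{|T|}$ is sub-Gaussian with norm $O(\rho(x_v,x_{v'}))$. Points more than $t$ apart have disjoint balls of radius $t/2$, so the covering numbers of $\rho$ are at most $c^{-1}(2/t)^D$. Dudley's inequality [28, Section 8.1] therefore gives
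$$
\mathbb E\max_v\frac{|m_v|}{\sqrt{|T|}}=O\Big(1+\int_0^1\sqrt{\log\big(c^{-1}(2/t)^D\big)}\,dt\Big)=O(1).\qquad∎
$$

A die is *full* if $T$ is an entire fresh class.

**Lemma A.3.** Let $b\to\infty$ be a scalar.

1. Given a set $U$ inside a class, with $b=O_P(|U|)$, a program can *thin* $U$ to a subset of size $\asymp b$. It reads only signs of other, fresh classes and the edges between these and the class of $U$.
2. If $b=O_P(n)$ and $\alpha>0$ is a dyadic rational, a program can compute a global positive integer $\asymp b^\alpha$.

*Proof.* Summing over a fresh class, let $s=1+|\sum s_v|$. The central limit theorem gives $s\asymp\sqrt n$. Put $a=bn/|U|$, so that $a\to\infty$ and $a=O_P(n)$. Take two full dice $X,X'$ on $U$, and keep $v$ if
$$
|X_v|\le a/s\qquad\text{and}\qquad|X'_v|\le\min(a,s).
$$
By Lemma A.2, each node is kept with probability $\asymp(1+a/s)\min(a,s)/n\asymp a/n$. This proves (1).

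For (2), thin a fresh class to size $\asymp b$. Its signs are unread, so $1+|\sum s_v|\asymp\sqrt b$ when we sum over the thinned set. Iterate this and take products. ∎

A die *of range $a$* is one for which $T$ is a fresh class thinned to size $\asymp a^2$.

## B Proof that message passing can multiply

### B.1 Finding nodes with nearly equal positions

**Lemma B.1.** A program can either select a single node or report failure, and its limiting probability of failure is at most $\delta$.

*Proof.* Thin a fresh class to a set $U$ of size $\asymp n^{1/4}$, compute $a\asymp n^{3/8}$, and take a full die $X$ on $U$. Let
$$
N(t)=|\{v\in U:|X_v|\le t\}|,\qquad \kappa=\sum_{v\in U}\mathbb P(X_v=0)\asymp n^{-1/4}.
$$
By Lemma A.2, if $t\to\infty$ and $t\le a$, then $N(t)$ has conditional mean $(1+o_P(1))\,2t\kappa$. Since $a\kappa\to\infty$, the scalar $t_*=a/N(a)$ equals $(1+o_P(1))/(2\kappa)$.

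For fixed $\epsilon\in(0,1)$, the count $N(t_*)$ whp lies between the two counts $N((1\pm\epsilon)/(2\kappa))$. These are sums of independent indicators with vanishing probabilities, so they converge to Poisson variables of means $1\pm\epsilon$. Letting $\epsilon\to0$ gives $\mathbb P(N(t_*)=1)\to1/e$.

The program can test whether $N(t_*)=1$. Repeat the trial a constant number of times on disjoint classes, and use the first success. ∎

Fix powers of $1/2$ satisfying $\beta\le1/(8D)$ and $\gamma\le\beta/(D+2)^2$. In particular, $\gamma\le1/128$.

**Lemma B.2.** For every constant $h$, a program can compute sets $H_1,\dots,H_h$ in distinct classes such that the following event $E_n$ has $\liminf\mathbb P(E_n)\ge1-\delta$:

> Each $|H_i|\ge n^{2/3}$, and there is a node position $x_*$ in a used class with $\rho(x_u,x_*)\le n^{-\gamma}$ for all $u\in\bigcup_iH_i$.

If $W$ is constant, then $\mathbb P(E_n)\to1$.

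*Proof.* Apply Lemma B.1 and take fresh classes $U_1,\dots,U_h$. If the selection fails, put $H_i=U_i$. For constant $W$ this already gives $E_n$, since $\rho=0$. It remains to show that $E_n$ holds whp when a node $\ell$ is selected. We take $x_*=x_\ell$.

Compute $\tau\asymp n^{3/2-\beta}$. Whp $\tau$ is within a factor $\log n$ of $n^{3/2-\beta}$. Take fresh classes $Q,T_1,\dots,T_J$, where $J=6/\beta$. For $v\in\{\ell\}\cup\bigcup_iU_i$, compute
$$
y_v^j=\sum_{u\in Q\cap\mathcal N(v)}\ \sum_{w\in T_j\cap\mathcal N(u)}s_w .
$$
The value $y_\ell^j$ is available as a global register. Let $H_i$ consist of those $v\in U_i$ with $|y_v^j-y_\ell^j|\le\tau$ for every $j$.

Define
$$
K(x,z)=\int W(x,y)W(y,z)\,d\mu(y),\qquad f_v(z)=K(x_v,z)-K(x_\ell,z).
$$
Given $x_v$ and $x_w$, the number of common neighbors of $v$ and $w$ in $Q$ is binomial with mean $|Q|K(x_v,x_w)$. Whp all these counts are within $O(\sqrt{n\log n})$ of their means. The errors are independent of the signs, so Hoeffding's inequality gives, whp for all $v$ and $j$,
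$$
y_v^j-y_\ell^j=|Q|\sum_{w\in T_j}s_wf_v(x_w)+O(n\log n).\tag{1}
$$

*Near nodes are kept.* If $\rho(x_v,x_\ell)\le n^{-2\beta}$, then $|f_v|\le n^{-2\beta}$. By Hoeffding's inequality, whp the right side of (1) is
$$
O\big(n^{3/2-2\beta}\sqrt{\log n}+n\log n\big)=o(\tau)
$$
for all such $v$ and all $j$. Each $U_i$ whp contains $\Omega(n^{1-2\beta D})=\Omega(n^{3/4})$ such nodes.

*Far nodes are discarded.* Suppose that $\rho(x_v,x_\ell)>t:=n^{-\gamma}$. Choose $z$ with $|W(x_v,z)-W(x_\ell,z)|>t$. By symmetry of $W$, this difference is at least $t/2$ throughout the ball of radius $t/4$ about $z$. Hence
$$
f_v(x_v)-f_v(x_\ell)=\|W(x_v,\cdot)-W(x_\ell,\cdot)\|_2^2\ge c\,(t/4)^D(t/2)^2=:4\eta .
$$
The function $f_v$ is $1$-Lipschitz for $\rho$. Thus $|f_v|\ge\eta$ on a ball of radius $\eta$ about one of $x_v,x_\ell$. Since $\eta=\Theta(n^{-\gamma(D+2)})$, Chernoff's bound shows that whp, for all such $v$, every $T_j$ has $\Omega(n\eta^D)$ nodes in that ball.

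By (1), keeping $v$ requires $|\sum_{w\in T_j}s_wf_v(x_w)|=O(n^{1/2-\beta}\log n)$ for every $j$. We apply the Erdős–Littlewood–Offord inequality [10]: a randomly signed sum with $N$ coefficients of magnitude at least $\eta$ lies in a given interval of length $l$ with probability $O((1+l/\eta)/\sqrt N)$. Given the positions, the requirement for one $j$ therefore has probability
$$
O\big(n^{-\beta}\eta^{-(D+2)/2}\log n\big)=O(n^{-\beta/2}\log n)\le n^{-\beta/3}.
$$
The signs for different $j$ are independent, so all $J$ requirements hold with probability at most $n^{-2}$. A union bound over $v$ finishes the proof. ∎

Our programs begin with Lemma B.2, for $h$ large enough, and from now on we condition on $E_n$. This event is determined by the history. We call the $H_i$ *helper sets* and use each of them only once.

### B.2 Multiplication

**Lemma B.3.** Let $L=n^{\gamma/16}$. Let $P$ be a set inside a class containing no helper set, and let $a,b,e$ be registers. Suppose that whp $|P|\le L$ and $0\le a_v,b_v,e_v\le L$ on $P$. Then a program whp computes the sign of $a_vb_v-e_v$ at every $v\in P$.

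*Proof.* Take an unused helper set $H$, a global integer $\lambda\asymp n^{15/32}$, and three full dice $X^1,X^2,X^3$ on $H$. Put
$$
\pi_u^i=\lambda\,\mathbb P(X_u^i=0)\asymp n^{-1/32},\qquad \Pi=\sum_{u\in H}\pi_u^1\pi_u^2\pi_u^3 .
$$
Whp $\Pi\ge\sqrt n$. Since $\lambda L^2/\sqrt n=o_P(n^{-\gamma})$, Lemma A.2 shows that whp, for all $u$, $i$ and integers $0\le y\le L^2$,
$$
\mathbb P(0\le X_u^i<\lambda y)=y\,\pi_u^i\,(1+O(n^{-\gamma})).\tag{2}
$$

*Estimating moments.* Let $g^1,g^2,g^3$ be any of the registers $a,b,e,1$. For the analysis, take independent Bernoulli variables $\zeta_w$, for $w\in P$, with means $p_w=W(x_*,x_w)$. Put $Z^i=\sum_wg_w^i\zeta_w$. For $I\subseteq\{1,2,3\}$ and $v\in P$, define
$$
m_I=\mathbb E\prod_{i\in I}Z^i,\qquad m_{I,v}=\mathbb E\Big[\zeta_v\prod_{i\in I}Z^i\Big].
$$
Both lie in $[0,L^{2|I|}]$.

Each $u\in H$ computes $Y_u^i=\sum_{w\in P\cap\mathcal N(u)}g_w^i$. Let $H^I$ be the set of $u\in H$ such that
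$$
0\le X_u^i<\lambda Y_u^i\quad(i\in I),\qquad 0\le X_u^i<\lambda\quad(i\notin I).
$$
The edges from $u$ to $P$ are independent of the dice. Their joint law is within total variation distance $Ln^{-\gamma}$ of that of $(\zeta_w)$. By (2),
$$
\mathbb E|H^I|=\Pi\big(m_I+O(L^7n^{-\gamma})\big),\qquad
\mathbb E|H^I\cap\mathcal N(v)|=\Pi\big(m_{I,v}+O(L^7n^{-\gamma})\big),
$$
and $\mathbb E|H^\emptyset|=\Pi(1+O(n^{-\gamma}))$.

Each of these counts is a sum of independent indicators with mean $O(\Pi L^6)$. By Chernoff's bound, it deviates from its mean by more than $\Pi n^{-\gamma}$ with probability $\exp(-\Omega(n^{1/2-3\gamma}))$. So whp, for all $I$ and $v$,
$$
\frac{|H^I|}{|H^\emptyset|}=m_I+O(L^7n^{-\gamma}),\qquad
\frac{|H^I\cap\mathcal N(v)|}{|H^\emptyset|}=m_{I,v}+O(L^7n^{-\gamma}).\tag{3}
$$

*Isolating one node.* Take $g^3=1$. Joint cumulants are multilinear, and mixed cumulants of independent variables vanish. With $p=p_v$, this gives
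$$
\begin{aligned}
\operatorname{cum}(\zeta_v,Z^1,Z^2)&=p(1-p)(1-2p)\,g_v^1g_v^2,\\
\operatorname{cum}(\zeta_v,Z^1,Z^2,Z^3)&=p(1-p)\big(1-6p(1-p)\big)\,g_v^1g_v^2 .
\end{aligned}
$$
By the moment–cumulant formula, each left side is a fixed integer combination of products of moments. In each product the index sets are disjoint, and *exactly one* factor has the form $m_{I,v}$.

Substitute the estimates (3) into this formula. Every factor but one in each product is then a scalar, so the result is a linear combination of registers with scalar coefficients. Its error is $O(L^{13}n^{-\gamma})=o(1)$.

Let $N_v(g^1,g^2)$ be the sum of the absolute values of the two estimated cumulants. Whp, uniformly in $v$,
$$
N_v(g^1,g^2)=\omega(p_v)\,g_v^1g_v^2+o(1),\qquad
\omega(p)=p(1-p)\big(|1-2p|+|1-6p(1-p)|\big).
$$
The function $\omega$ is bounded away from zero on $[c,1-c]$. Since $a_vb_v-e_v$ is an integer, its sign is found by comparing $N_v(a,b)-N_v(e,1)$ with $\pm\frac12N_v(1,1)$. Lemma A.1 permits these comparisons. ∎

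## C Proof of the interpretation of arithmetic

**Lemma C.1.** A program can compute a scalar $\asymp\log n$.

*Proof.* Compute an integer $R\asymp n^{\gamma/64}$. Thin a fresh class to size $\asymp R^2$ and give it two dice $a,b$ of range $R$. Let $P$ be the set of nodes where both dice lie in $[1,R]$. By Lemma B.3, the program whp computes the number $N$ of nodes in $P$ with $a_vb_v\le R$.

There are $\Theta(R\log R)$ pairs of positive integers with product at most $R$. Each node receives each such pair with probability $\asymp R^{-2}$. Hence $N\asymp R\log R$, and $N/R\asymp\log n$. ∎

Fix a number $j\ge3$ of variables, and a power $\alpha$ of $1/2$ with $\alpha(j+2)<1/2$. By Lemmas C.1 and A.3, compute a global integer $B\asymp(\log n)^\alpha$. Whp $B^{j+2}\le\sqrt{\log n}$.

A relation on $[0,B]$ is *stored* if it is the set of values of a tuple of registers on a computed set of at most $\sqrt{\log n}$ nodes in one class. Repeated values are allowed.

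**Lemma C.2.** Let $\varphi$ be a first-order formula with at most $j$ variables, over finite arithmetic and finitely many stored relations. A program whp stores the relation which $\varphi$ defines in $[0,B]$.

*Proof.* We use two operations.

*Tables.* Thin a fresh class to size $\asymp B^{j+1}$ and give it $j$ dice of range $B$. Keep the nodes whose dice all lie in $[0,B]$. Each node receives each tuple in $[0,B]^j$ with probability $\asymp B^{-j}$. So there is $\kappa\asymp1$ such that each tuple is missed with conditional probability at most $e^{-\kappa B}$. By a union bound, the resulting *table* whp stores all of $[0,B]^j$.

*Matching.* Let $F,F'$ be sets in different classes, each of size at most $\sqrt{\log n}$, carrying tuples of the same length. We mark the nodes of $F$ whose tuple occurs in $F'$, as follows.

Call a node $u$ of a fresh class a *witness* if it has exactly one neighbor in $F$, exactly one in $F'$, and these neighbors carry equal tuples. The node $u$ can check this by sums over its neighbors. Mark each node of $F$ which is adjacent to a witness. No node is marked wrongly.

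For any pair in $F\times F'$, each $u$ is adjacent to exactly that pair within $F\cup F'$ with probability at least $c^{2\sqrt{\log n}}=n^{-o(1)}$. These events are independent for different $u$. So whp every pair has such a node, and the marking is complete.

Now regard every subformula as a $j$-ary relation, and proceed by induction, using a new table for each subformula.

- Equality, order and addition are tested directly.
- Multiplication is tested by Lemma B.3.
- An atom for a stored relation is tested by matching the relevant coordinates.
- For a conjunction, keep the nodes which match both conjuncts.
- For a negation, keep the nodes which do not match.
- For an existential quantifier, match on all coordinates except the quantified one.

Only a bounded number of operations is used, and each succeeds whp. ∎

In particular, a program can evaluate a sentence, by testing whether its storing set is non-empty. If a formula defines a single number, then that number is available as a scalar, by averaging over the storing set.

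*Proof of Theorem 4.5.* For constant kernels $\mathbb P(E_n)\to1$, so the claim follows from Lemmas C.2 and A.1. Every step of the construction is effective. ∎

We use the classical arithmetization of computation in the following form. Every computably enumerable relation has a definition $\exists w\,\psi$, obtainable effectively, where $\psi$ uses the relations of finite arithmetic and bounds all its variables by $w$. In $[0,B]$, this formula defines a subset of the relation, and each tuple of the relation belongs to that subset for all large $B$.

*Proof of Corollary 4.6.* Given a Turing machine, construct a sentence $\varphi$ which holds in all large $[0,B]$ if the machine halts, and in none otherwise. The network from Theorem 4.5 satisfies a zero-one law, with limit $1$ exactly when the machine halts. This proves (2). The acceptance probability at any given size is computable by enumeration, so (3) follows.

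For (1), let $\chi$ say that the largest $i$ with $2^{2^i}\le B$ is even. This is first-order, because exponentiation is definable in finite arithmetic [19, Chapter 1]. Along sizes $n_i$ with $(\log n_i)^\alpha\sim2^{3\cdot2^{i-1}}$, whp $\chi$ holds exactly when $i$ is even. Thus the network for $\varphi\wedge\chi$ satisfies a zero-one law if and only if the machine does not halt. ∎

## D Proof of the converse to the zero-one laws

Thinning may favor some positions over others. The sample therefore needs a different selection rule.

**Lemma D.1.** Let $a\to\infty$ be a scalar with $a\le\log n$ whp. A program can select a subset $S$ of a fresh class, without reading the edges inside that class, such that $|S|\asymp a$ and the following holds. Conditionally on $S$ and on the history before that class is used, the law of $G[S]$ is within total variation distance $o_P(1)$ of $\mathbb G(|S|,W)$.

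*Proof.* Put $m=4/\gamma$, which is a power of two. Compute a scalar $\lambda\asymp(a/n)^{1/m}$ by applying Lemma A.3 to $n/a$. Then $\lambda\to0$ and $1/\lambda=O_P(n^{\gamma/4})$. Thin $4m$ unused helper sets to sizes $\asymp n^\gamma$, and take a fresh class $U$.

For two of the thinned sets $T,T'$ and for $v\in U$, let
$$
Z_v=\frac{|T\cap\mathcal N(v)|}{|T|}-\frac{|T'\cap\mathcal N(v)|}{|T'|},\qquad
\nu=\frac1{|T|}+\frac1{|T'|}\asymp n^{-\gamma}.
$$
Condition on $x_v=x$ and put $p=W(x,x_*)$. Every edge from $v$ to $T\cup T'$ has probability within $n^{-\gamma}$ of $p$. So $Z_v$ has mean $O(n^{-\gamma})$ and variance $(1+O(n^{-\gamma}))\,p(1-p)\nu$, and its independent summands are bounded by $\nu$. By the Berry–Esseen theorem, the distribution function of $Z_v/\sqrt{p(1-p)\nu}$ is within $O_P(n^{-\gamma/2})$ of the standard normal one, uniformly in $x$.

Define $Z'_v$ and $\nu'$ in the same way from two further sets. Replace $Z_v$ and $Z'_v$ by normal variables, one at a time. The common factor $\sqrt{p(1-p)}$ cancels, and we obtain
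$$
\mathbb P\big(|Z_v|\le\lambda|Z'_v|\ \big|\ x_v=x\big)=\frac2\pi\arctan\Big(\lambda\sqrt{\nu'/\nu}\Big)+O_P(n^{-\gamma/2}).
$$
The main term is $\asymp\lambda$ and does not depend on $x$.

Run $m$ such tests on disjoint quadruples of sets, and let $S$ consist of the nodes which pass all of them. A node at position $x$ is selected with probability
$$
q(x)=q_0\big(1+O_P(n^{-\gamma/4})\big)
$$
uniformly in $x$, where $q_0\asymp a/n$. Different nodes are selected independently, so $|S|\asymp a$.

Given $S$, its positions are independent, with density proportional to $q$ with respect to $\mu$. Their joint law is therefore within $O_P(|S|n^{-\gamma/4})=o_P(1)$ of $\mu^{|S|}$ in total variation. The edges inside $S$ are unread, so the claim follows. ∎

*Proof of Lemma 4.4.* We describe a code for graphs, make $\xi$ accessible through that code, and then evaluate it on a sample.

**Coding graphs.** Give the nodes of a graph natural numbers $\mathrm{key}(v)$ such that different sets of nodes have different key sums. The relation
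$$
R=\Big\{\Big(\mathrm{key}(v),\ \sum_{u\in\mathcal N(v)}\mathrm{key}(u)\Big):v\text{ a node}\Big\}\tag{4}
$$
determines the graph up to isomorphism. Code a finite relation $R\subseteq\mathbb N^2$ by $\sum_{(a,b)\in R}2^{\langle a,b\rangle}$, where $\langle\cdot,\cdot\rangle$ is Cantor's pairing function. Define three functions.

- $\mathrm{bit}(t,a,b)$ is the binary digit of $t$ in position $\langle a,b\rangle$.
- $g(k)$ is the largest code of a subset of $\{0,\dots,40^k\}^2$. In particular, $g(k)\ge40^k$.
- $\Xi(t)$ is the value of $\xi$ on the graph described by $t$ if $t$ codes a relation of the form (4), and is $0$ otherwise.

The first two are computable, and $\Xi$ is computable if $\xi$ is. Put
$$
\theta=\sum_{t\ge0}(1+\Xi(t))\,4^{-(t+1)},\qquad
\Theta=\{(4^i,\lfloor4^i\theta\rfloor):i\ge0\}.
$$

Call a function *representable* if one formula defines a restriction of it in every structure $([0,B],\Theta\cap[0,B]^2)$, and each argument is in the domain for all large $B$. By Appendix C, computable functions are representable without $\Theta$. The identity
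$$
\Xi(t)=\big(\lfloor4^{t+1}\theta\rfloor\bmod4\big)-1
$$
shows that $\Xi$ is representable by a formula which does not depend on $\xi$. Choose $j$ in Lemma C.2 large enough for all the formulas in this proof.

**Storing $\Theta$.** If $\xi$ is computable, we represent $\Xi$ without $\Theta$ and skip this step, so that all weights are integers.

Otherwise, use Lemma C.2 to store the pairs $(a,b)$ in which $a$ is a power of $4$. This condition is first-order: $a\equiv1\pmod3$, and every divisor of $a$ other than $1$ is even. Let $F$ be the storing set, and compute
$$
\min\big\{\mathbf 1_F,\ \mathrm{ReLU}(3(\theta a-b)),\ \mathrm{ReLU}(3(b+1-\theta a))\big\}.
$$
This takes a bounded number of layers and one occurrence of the weight $\theta$. All base-$4$ digits of $\theta$ are $1$ or $2$, so the fractional part of $4^i\theta$ lies in $[1/3,2/3]$. Hence the displayed value is $1$ at nodes of $F$ with $b=\lfloor\theta a\rfloor$, and $0$ elsewhere. This stores $\Theta\cap[0,B]^2$.

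The rest of the program treats this value as an extra input bit. Thus Lemma A.1(3) never duplicates $\theta$, and no other weight depends on $\xi$.

**Choosing the sample.** Call $k$ *available* if the representing formulas define $16^k$ and $g(k)$, and define $\Xi(t)$ and $\mathrm{bit}(t,a,b)$ for all $t,a,b\le g(k)$. This is a first-order condition, and every fixed $k$ is available for all large $B$.

Let $k$ be the largest available number, or $0$ if there is none. Then $k\to\infty$, and Lemma C.2 provides $k$ and $16^k$ as scalars. Apply Lemma D.1 with $a\asymp\sqrt k$. The resulting set $S=S_n$ satisfies claims (1) and (2), and whp $|S|\le k$.

**Reading the sample.** Take a die $X$ on $S$ with $|T|\asymp16^k$, and put $\mathrm{key}(v)=|X_v|$. Whp all keys are at most $|T|\le17^k$.

Consider a non-trivial combination of the keys with coefficients in $\{-1,0,1\}$. Conditioning on all keys but one, Lemma A.2 shows that it vanishes with probability $O(|T|^{-1/2})=O_P(4^{-k})$. There are at most $3^k$ combinations, so whp all subset sums are distinct.

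One sum over neighbors inside $S$ now stores the relation $R$ in (4) for the graph $G[S]$. Indeed, its entries are at most $k17^k\le40^k\le B$, and $|S|\le B\le\sqrt{\log n}$. By Lemma C.2, evaluate
$$
\exists t\le g(k)\ \Big(\Xi(t)=1\ \wedge\ \forall a,b\le g(k)\ \big(R(a,b)\leftrightarrow\mathrm{bit}(t,a,b)=1\big)\Big).
$$
The code of $R$ is at most $g(k)$. It is the only $t\le g(k)$ satisfying the universal condition, because all entries of the relation coded by $t$ are at most $t$. So the sentence has truth value $\xi(G[S])$. The network outputs this value, which proves claim (3). ∎

*Proof of Theorem 4.3.* Suppose that $\xi$ satisfies a zero-one law for $W$, with limit $b$. Then $\xi(G)=b$ whp. Conditionally on $E_n$, claims (1) and (2) of Lemma 4.4 give $\xi(G[S_n])=b$ whp, and by claim (3) the network whp outputs $b$. The network therefore agrees with $\xi(G)$ with probability at least $\mathbb P(E_n)-o(1)$. ∎

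## E Proof of the characterization of expressive power

We use one variance bound. Let $A$ be the average of a $[0,1]$-valued isomorphism-invariant function over all $k$-node induced subgraphs of $G\sim\mathbb G(n,W)$. Disjoint node sets induce independent subgraphs, and two random $k$-sets meet with probability at most $k^2/n$. Hence
$$
\operatorname{Var}A\le k^2/n.\tag{5}
$$

*Proof of Theorem 5.1.* The implication (a) ⇒ (b) is immediate, and (c) ⇒ (a) follows from Theorem 4.3.

(b) ⇒ (d). Let $p_n(W)$ be the probability that $\mathcal A$ accepts $\mathbb G(n,W)$. By inclusion–exclusion, $p_n$ is a finite linear combination of homomorphism densities, so it is continuous. By (b),
$$
f^{-1}(1)=\bigcup_m\bigcap_{n\ge m}\{W\in\mathcal C:p_n(W)\ge1/2\}.
$$
The same identity holds for $f^{-1}(0)$ with the inequality reversed.

(d) ⇒ (c). Cover $\mathcal C$ by relatively closed sets $C_1,C_2,\dots$, on each of which $f$ is constant. Extend $\Delta$ to finite graphs by using injective homomorphism densities, taken to be $0$ when $F_i$ has more nodes than the graph. By (5),
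$$
\mathbb E\,\Delta(G,W)\le\sum_i2^{-i}\,i/\sqrt n=2/\sqrt n ,
$$
so whp $\Delta(G,W)\le n^{-1/4}$.

For an $n$-node graph $G$, let $\xi(G)$ be the value of $f$ on the first $C_i$ within distance $n^{-1/4}$ of $G$, or $0$ if there is none. Fix $W\in\mathcal C$, and let $C_i$ be the first set containing it. The finitely many earlier sets have positive distance from $W$. So whp the rule selects $C_i$, and $\xi(G)=f(W)$.

Finally, if (c) holds with a computable invariant, then Theorem 4.3 gives integer networks in (a). Conversely, take an integer network satisfying (a) with $\delta=1/4$. Let $\xi(G)=1$ exactly when its acceptance probability, averaged over all induced subgraphs of $G$ with $\lfloor n^{1/3}\rfloor$ nodes, exceeds $1/2$. This invariant is computable. By (5) and Chebyshev's inequality, it equals $f(W)$ whp for every $W\in\mathcal C$. ∎
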